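# Which Unfoldings Justify Folding in Locally Stratified Constraint Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the correctness theorem for the unfold/fold rules of Fioravanti, Pettorossi and Proietti can be taken, assuming that all programs are locally stratified w.r.t. one fixed function. That theorem lets a definition be used for folding if it is unfolded w.r.t. some positive literal. Seki showed that this is not enough, and the known repairs are only sufficient conditions. We give a condition on arbitrary series of positive and negative unfoldings which ensures that the perfect model is preserved. The condition is also necessary, for every program and every stratification, when no atom is the head of two ground instances of the definitions with true bodies: if it fails, the rules can undo the unfolding and derive an incorrect program. Without this uniqueness assumption, it is PSPACE-hard to decide whether given unfoldings make all continuations correct, even for propositional programs with three strata.

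## 1 Introduction

An unfold/fold derivation introduces a definition, unfolds it, and later folds with it to obtain a recursive program. The unfolding has to make some progress. Otherwise folding may produce a clause such as $k\leftarrow k$, and a true atom is lost. Since the work of Tamaki and Sato [11], correctness theorems have specified which unfoldings count as progress.

Fioravanti, Pettorossi and Proietti [3] give ten rules for locally stratified constraint logic programs, among them *negative unfolding*. By their Theorem 3, it is enough that each clause used for positive folding be unfolded w.r.t. some positive literal. Seki [8] refuted this by the following example (see [5, Example 2]).

*Example 1.* Let $P_0=\{a\leftarrow,\ \ e\leftarrow\neg a,\ \ e\leftarrow e\}$ and define $k\leftarrow a\wedge\neg e$. Positive unfolding gives $k\leftarrow\neg e$. Negative unfolding then gives back $k\leftarrow a\wedge\neg e$, and folding gives $k\leftarrow k$.

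Seki repaired the theorem by forbidding negative unfoldings that create positive literals. Pettorossi, Proietti and Senni [5] kept negative unfolding, but required the unfolded atom to lie in a stratum at least as high as all positive atoms of the body, and strictly above all negated atoms. These results leave open which unfoldings really justify folding.

We prove three results about the rules of [3], for sequences of programs that are locally stratified w.r.t. a fixed function. Consider a true ground body of a definition, and let $h$ be the highest stratum of an atom negated in it. We count an unfolding as progress if it expands a positive atom of stratum at least $h$, or removes all negated atoms of stratum $h$.

1. *Progress is sufficient* (Theorem 1). The strata of the other positive atoms do not matter, the inequality need not be strict, and negative unfolding alone may be enough.
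2. *Progress is necessary* if each defined atom has at most one true ground body (Theorem 2). This holds program by program: every failure of the condition extends to an incorrect derivation.
3. *For arbitrary definitions the question is PSPACE-hard* (Theorem 3), already for propositional programs. Thus no condition with polynomially checkable certificates is exact, unless NP = PSPACE.

Sections 2 and 3 recall the semantics and the rules. Section 4 states the results, Section 5 illustrates them, and Section 6 compares them with earlier work. The longer proofs are in the appendices.

## 2 Preliminaries

We use the setting of [3]. Constraints include equality, are closed under $\neg$, $\wedge$ and $\exists$, and are interpreted in a structure $\mathcal D$ whose elements are ground terms naming themselves. A clause has the form $H\leftarrow c\wedge G$, where $c$ is a constraint and $G$ is a *goal*, that is, a conjunction of literals. We treat goals as multisets. The complement of a literal $L$ is $\overline L$. A free variable of the body that is not in the head is *local*.

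Each valuation $v$ satisfying $c$ gives a *ground clause* $v(H)\leftarrow v(G)$. The ground clauses of a program are those of its clauses.

Let $\sigma$ map ground atoms to countable ordinals, their *strata*. A program is *locally stratified* w.r.t. $\sigma$ if, in each of its ground clauses $H\leftarrow G$, we have $\sigma(H)\ge\sigma(A)$ for every positive literal $A$ and $\sigma(H)>\sigma(E)$ for every negative literal $\neg E$. Such a program $P$ has a unique perfect model $M(P)$. An atom is in $M(P)$ iff it has a finite proof tree, built from ground clauses, whose negative leaves $\neg E$ satisfy $E\notin M(P)$ [3, Theorem 2].

Given an interpretation $M$, a ground clause is *active* if its body is true in $M$. A model $M$ of $P$ is *supported* if every atom of $M$ is the head of an active ground clause of $P$. The perfect model is supported. The next lemma is a form of Fages' well-supportedness criterion [2].

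**Lemma 1.** *Let $M$ be a model of a locally stratified program $P$, with a well-founded order on its atoms. If every $X\in M$ is the head of an active ground clause whose positive body atoms are smaller than $X$, then $M=M(P)$.*

*Proof.* Suppose that $M$ and $M(P)$ agree below stratum $\alpha$. By induction on the given order, every atom of $M$ of stratum $\alpha$ has a proof tree. By induction on proof trees, every atom of $M(P)$ of stratum $\alpha$ is in the model $M$. ∎

The *level* $h(G)$ of a ground goal $G$ is the largest $\sigma(E)$ such that $\neg E$ occurs in $G$. If $G$ has no negative literal, its level is $-1$, a value below all ordinals. A ground literal is *covered at $h$* if it is $\neg E$ with $\sigma(E)\le h$, or an atom $A$ with $\sigma(A)<h$. A goal is covered at $h$ if all its literals are. We write
$$G=G^+\wedge G^-,$$
where $G^-$ consists of the literals covered at $h(G)$. Thus $G^+$ consists of the positive literals of stratum at least $h(G)$.

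## 3 The Transformation Rules

A *transformation sequence* $P_0,\dots,P_n$ is built by the following rules of [3]. We keep their numbering but omit R2, which only discards unneeded predicates at the end.

**R1. Definition Introduction.** Add clauses $K\leftarrow d_i\wedge B_i$ $(1\le i\le m)$, where $K$ is a new predicate applied to distinct variables, and the goals $B_i$ use only predicates of $P_0$. We take the $B_i$ to be non-empty, as folding requires. On the new predicate, $\sigma$ has the least values that make these clauses locally stratified. *Defs* denotes the set of all clauses so introduced.

**R3. Positive Unfolding.** Given $H\leftarrow c\wedge A\wedge G$, let $K_i\leftarrow c_i\wedge B_i$ be the current clauses, renamed apart, for which $c\wedge A{=}K_i\wedge c_i$ is satisfiable. Replace the given clause by the clauses $H\leftarrow c\wedge A{=}K_i\wedge c_i\wedge B_i\wedge G$.

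**R4. Negative Unfolding.** Given $H\leftarrow c\wedge\neg A\wedge G$, take the same clauses. Under $c$, each $A{=}K_i\wedge c_i$ must be equivalent to a constraint $d_i$ together with the equations of an idempotent substitution $\vartheta_i$ that binds only variables of the $i$-th clause. All free variables of $d_i\wedge B_i\vartheta_i$ must be free in $c\wedge A$. For each $i$ choose either $\neg d_i$, or $d_i\wedge\overline L$ with $L$ in $B_i\vartheta_i$, and put the conjunction of the choices in place of $\neg A$. The given clause is replaced by all resulting clauses with satisfiable constraints.

**R5. Positive Folding.** Let $K\leftarrow d_i\wedge B_i$ $(1\le i\le m)$ be a definition in *Defs*, renamed apart. Replace the clauses $H\leftarrow c\wedge d_i\vartheta\wedge B_i\vartheta\wedge G$ by $H\leftarrow c\wedge K\vartheta\wedge G$. For each local variable $X$ of the $i$-th defining clause, $X\vartheta$ must be a variable that occurs neither in $H,c,G$ nor in $Y\vartheta$ for another variable $Y$ of $d_i\wedge B_i$.

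**R6. Negative Folding.** Let $K\leftarrow d\wedge A$ be a one-clause definition whose head and body have the same free variables. In $H\leftarrow c\wedge d\vartheta\wedge\neg A\vartheta\wedge G$, replace $\neg A\vartheta$ by $\neg K\vartheta$.

**R7. Replacement Based on Laws.** Laws (1) and (2) delete a clause whose body contains complementary literals or its own head. Law (3) permutes the body; we read it as applying to all literals. Law (4) removes a repeated atom. Law (5) deletes $H\leftarrow c\wedge d\wedge G\wedge G'$ in the presence of $H\leftarrow c\wedge G$. Law (6) merges $H\leftarrow c\wedge A\wedge G$ and $H\leftarrow c\wedge\neg A\wedge G$ into $H\leftarrow c\wedge G$.

Law (7) deletes a clause with an unsatisfiable constraint. Law (8) replaces a constraint by one with the same projection on the variables of the head and the goal. Law (9) splits a clause along an equivalence $c\leftrightarrow c_1\vee c_2$. Law (10) eliminates an equation $X{=}t$ by substitution. All laws except (4) and (6) may also be used backwards.

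**R8. Deletion of Useless Predicates.** Let $U$ be a set of predicates each of whose clauses has a positive body atom with predicate in $U$. Delete the clauses of a predicate in $U$.

**R9, R10. Constraint Addition and Deletion.** Replace $H\leftarrow c\wedge G$ by $H\leftarrow c\wedge d\wedge G$, or conversely, if $c\wedge G$ implies $\exists\bar X\,d$ in the current perfect model. Here $\bar X$ lists the variables free only in $d$.

We require every program of the sequence to be locally stratified w.r.t. $\sigma$. In [3] this is a side condition of R7 and R10. Contrary to [3, Proposition 1], it must be imposed on R5 too. For instance, folding $p(X)\leftarrow X{=}Y{+}1\wedge q(Y)\wedge\neg p(Y)$ with $s(X,Y)\leftarrow X{=}Y{+}1\wedge q(Y)$ removes the constraint on which local stratification depends.

From now on $M=M(P_0\cup\mathit{Defs})$, and the words *true*, *false* and *active* refer to $M$. A sequence is *correct* if $M(P_n)=M$. Moving all applications of R1 to the front does not affect the other steps, so we assume that they come first.

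**Lemma 2. [Effect of One Step]** *Let $M$ be a supported model of $P_k$, and let $P_{k+1}$ be derived by one of R3–R10. For R8–R10 assume also that $M(P_k)=M$. Then $M$ is a model of $P_{k+1}$. Moreover, if an active ground clause $H\leftarrow G$ of $P_k$ is not a ground clause of $P_{k+1}$, then one of the following holds:*

- *(a) $G=A\wedge G'$, and $P_{k+1}$ has the ground clause $H\leftarrow B\wedge G'$ for every ground clause $A\leftarrow B$ of $P_k$ (rule R3);*
- *(b) $G=\neg E\wedge G'$, and $P_{k+1}$ has a ground clause $H\leftarrow N\wedge G'$ with $N$ true and covered at $\sigma(E)$ (rules R4, R6);*
- *(c) $G=B\wedge G'$, and $P_{k+1}$ has the ground clause $H\leftarrow K\wedge G'$, where $K\leftarrow B$ is a ground clause of the definition used (rule R5);*
- *(d) $P_{k+1}$ has a ground clause $H\leftarrow G'$ with $G'\subseteq G$ (rule R7);*
- *(e) $H$ is a literal of $G$ (rule R7).*

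The proof is in Appendix A.

## 4 Preservation and Loss of Perfect Models

We (i) define progress for a series of unfoldings, (ii) show that it is sufficient for correctness, (iii) show that it is necessary for unambiguous definitions, and (iv) give a lower bound for arbitrary definitions.

**Definition 1. [Block, Run]** A *block* for $\delta\in\mathit{Defs}$ is a series of zero or more consecutive applications of R3 and R4. The first is applied to $\delta$, and each later one to a clause derived in the block. These clauses form a tree with root $\delta$, whose *leaves* are the clauses not unfolded in the block. We take the variables brought in by each step to be new.

A path from the root to a leaf, with a valuation satisfying the constraint of the leaf, determines ground clauses $K\leftarrow G_0,\ \dots,\ K\leftarrow G_r$. We call them a *run* from $K\leftarrow G_0$. The run is *active* if all these ground clauses are.

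**Definition 2. [Progress]** A run *makes progress* if

- (P1) one of its steps unfolds a positive literal $A$ with $\sigma(A)\ge h(G_0)$, or
- (P2) $h(G_r)<h(G_0)$.

**Definition 3. [Productivity]** A definition is *unfolded productively* in a sequence if each of its active ground clauses starts an active run that makes progress. The run must belong to a block for a clause $\delta$ that stays in the program from its introduction until that block begins.

**Theorem 1. [Sufficiency]** *If every definition used by R5 in a transformation sequence is unfolded productively, before or after its use, then the sequence is correct.*

The proof is in Appendix B. It weighs goals by multisets in which a negative literal absorbs everything that its unfolding can create.

The last requirement of Definition 3 is absent from [3, Definition 2]. It is needed even for programs without negation.

*Example 2.* Let $P_0=\{q\leftarrow r,\ \ r\leftarrow\}$ and $\sigma=0$, and define $k_1\leftarrow q$ and $k_2\leftarrow r$. Unfold the first definition to $k_1\leftarrow r$. Fold $q\leftarrow r$ and $k_2\leftarrow r$ to $q\leftarrow k_2$ and $k_2\leftarrow k_2$, and delete the clause for $q$ by R8. Law (7) and R10 now add $k_2\leftarrow q$. Fold it to $k_2\leftarrow k_1$, unfold that to $k_2\leftarrow r$, and unfold once more. Both defining clauses have been unfolded w.r.t. a positive literal, yet $q$ is lost.

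To state the converse, we separate the initial unfoldings from what follows them.

**Definition 4. [Opening]** An *opening* is a transformation sequence that introduces some definitions and then performs one block for each of their clauses. It is

- *productive* if it unfolds all its definitions productively;
- *safe* if all its extensions by R3–R10 are correct;
- *unambiguous* if no atom is the head of two active ground clauses of *Defs*;
- *simple* if each block is a single positive unfolding.

An opening is unambiguous, for instance, if each definition is one clause without local variables. Theorem 3 of [3] would imply that every simple opening is safe.

**Theorem 2. [Exactness]** *For every $\mathcal D$, $P_0$ and $\sigma$, an unambiguous opening is safe iff it is productive.*

The proof is in Appendix C. For simple openings the criterion is a comparison of strata.

**Corollary 1.** *A simple opening is safe if, in every active instance of a defining clause, the unfolded atom $A$ satisfies $\sigma(A)\ge\sigma(E)$ for all negative literals $\neg E$ of the body. If each definition is one clause without local variables, the converse holds too.*

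*Proof.* Every active instance starts an active run, because $M$ is supported. A positive unfolding keeps all negative literals, so only (P1) can hold. Apply Theorems 1 and 2. ∎

**Corollary 2.** *Fix $P_0$, and fix $\sigma$ on the atoms whose predicates occur in $P_0$. All simple openings from $P_0$ are safe iff, among these atoms, no true atom has a lower stratum than a false one.*

*Proof.* If there is no such pair, Corollary 1 applies. If $A$ is true, $E$ is false and $\sigma(A)<\sigma(E)$, define $k\leftarrow A\wedge\neg E$ and unfold $A$. ∎

For ambiguous openings productivity remains sufficient, but an exact criterion must be much harder to check.

**Theorem 3. [Lower Bound]** *Deciding whether a simple opening is safe is PSPACE-hard. This holds for propositional programs, a single new predicate, and a given stratification with values in $\{0,1,2\}$.*

The proof is in Appendix D.

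## 5 Examples of Use of the Criterion

The first two examples use the following program over the natural numbers:
$$\mathit{even}(0)\leftarrow\qquad\qquad \mathit{even}(X)\leftarrow X{\ge}1\wedge\neg\mathit{even}(X{-}1)$$
For every local stratification, $\sigma(\mathit{even}(n))$ is strictly increasing in $n$.

### 5.1 A Definition without Positive Literals

Define $\mathit{odd}(X)\leftarrow\neg\mathit{even}(X)$. A negative and then a positive unfolding give, after simplification,
$$\mathit{odd}(X)\leftarrow X{=}1\qquad\qquad \mathit{odd}(X)\leftarrow X{\ge}2\wedge\neg\mathit{even}(X{-}2)$$
Every run satisfies (P2), so we may fold $\neg\mathit{even}(X{-}2)$ to $\mathit{odd}(X{-}2)$. The conditions of [3] and [5] exclude this derivation, because the definition has no positive literal. The restriction of [8] excludes its first step.

### 5.2 When Only the Negative Unfolding Is Safe

Define $k(X)\leftarrow\mathit{even}(X)\wedge\neg\mathit{even}(X{+}1)$. The instance for $X=0$ is active. By Corollary 1, unfolding the positive literal is unsafe for every $\sigma$. Unfolding the negative literal gives $k(X)\leftarrow\mathit{even}(X)\wedge\mathit{even}(X)$, and this opening is safe by (P2).

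### 5.3 Positive and Negated Atoms in the Same Stratum

Let *path* be given by a definite program with $\sigma=0$. To study its symmetry, define
$$\mathit{asym}(X,Y)\leftarrow\mathit{path}(X,Y)\wedge\neg\mathit{path}(Y,X).$$
Unfolding the positive literal is safe by Corollary 1. The condition of [5] would need $\sigma(\mathit{path}(a,b))>\sigma(\mathit{path}(b,a))$ for all $a$ and $b$, which no $\sigma$ satisfies.

## 6 Related Work and Conclusions

Proving correctness by a measure that the rules do not increase is the method of Tamaki and Sato [11]. It was refined with counters by Kanamori and Fujita [4], and extended to negation by Seki [7] and by Roychoudhury et al. [6]. None of these systems has negative unfolding. Our proof of Theorem 1 follows the same method, using the multiset order of [1]. The additional ingredient is the truncation of a multiset at its highest negative literal.

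The closest works are those of Seki [8, 9] and of Pettorossi, Proietti and Senni [5]. The observation that negative unfolding can restore an unfolded atom is Seki's. Appendix C turns it into a construction that works inside any program, and Appendix D uses his example as a component. Seki's conditions restrict R4, whereas we ask what is required when R4 is left as in [3].

The system of [5] also leaves negative unfolding free to create positive literals. It treats programs on infinite lists, has somewhat different rules, and places part of its condition on the clause being folded. Our theorem therefore does not formally contain theirs. As a requirement on the unfolding, however, (P1) is strictly weaker than theirs, and (P2) has no counterpart there. To our knowledge, no necessary condition or complexity lower bound was known for these rules.

Our results have two limits. The necessity proof uses R7, R9 and R10, so a system without these rules may have more safe openings. Also, Theorem 3 is only a lower bound, and we leave open the exact complexity of propositional safety.

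## 7 Appendices

### 7.1 Appendix A

*Proof of Lemma 2.* We go through the rules at the ground level.

*Rule R3.* The derived ground clauses are exactly those obtained from ground instances of the unfolded clause by replacing the selected atom with the body of one of its ground clauses. This gives (a). If a derived instance is active, the selected atom is true, because $M$ is a model. So the original instance is active and the head is true.

*Rule R4.* Let $v$ satisfy $c$ and let $E=v(A)$. By the applicability conditions, the ground clauses with head $E$ are exactly the clauses $E\leftarrow v(B_i\vartheta_i)$ for which $v(d_i)$ holds. In particular, there are finitely many. The derived instances replace $\neg E$ by the complements of one literal from each of these bodies. By local stratification, these complements are covered at $\sigma(E)$.

If $E$ is false, each body has a false literal, which gives (b). If a derived instance is active, all the bodies are false. Then $E$ is false because $M$ is supported, so the original instance is active and the head is true.

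*Rule R5.* An instance $v(H)\leftarrow v(B_i\vartheta)\wedge v(G)$ of a folded clause becomes $v(H)\leftarrow v(K\vartheta)\wedge v(G)$, which gives (c).

Conversely, take an active instance of the new clause, with valuation $v$. The atom $v(K\vartheta)$ is the head of an active instance of some $K\leftarrow d_i\wedge B_i$, with valuation $u$. Change $v$ by giving $X\vartheta$ the value $u(X)$, for each local variable $X$ of that clause. By the conditions on $\vartheta$, this leaves $H,c,G$ unchanged and makes $d_i\vartheta\wedge B_i\vartheta$ true. Hence $v(H)$ is true.

*Rule R6.* If $v(d\vartheta)$ holds, then $v(K\vartheta)\leftarrow v(A\vartheta)$ is the only ground clause of *Defs* with that head. The two atoms have the same truth value and, by R1, the same stratum. So $M$ remains a model and (b) holds.

*Rule R7.* All laws preserve the models of the program. Laws (3) and (7)–(10) preserve its ground clauses, and law (1) deletes only inactive ones. Law (2) gives (e), and laws (4)–(6) give (d). Used backwards, laws (1), (2) and (5) delete nothing.

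*Rules R8–R10.* An atom with a useless predicate has no proof tree, so it is false and its ground clauses are inactive. Rules R9 and R10 leave the set of active ground clauses unchanged. ∎

The analysis of R3 and R4 also gives two facts about runs.

**(F1)** Unfolding a literal covered at $h$ produces only literals covered at $h$. Hence, up to the first step of kind (P1), every goal of a run has the form $G_0^+\wedge N$ with $N$ covered at $h(G_0)$.

**(F2)** If $M$ is a supported model of the programs of a block, then a run whose last ground clause is active is an active run.

### 7.2 Appendix B

A *rank* is a pair $\langle\alpha,j\rangle$ of an ordinal and a natural number. Ranks are ordered lexicographically, and a rank $\langle\alpha,0\rangle$ is a *stop*. We write finite multisets of ranks as non-increasing lists and compare them lexicographically, a proper prefix being smaller. This is the multiset order [1]. It is a well-order, and $u<u'$ implies $u+w<u'+w$, where $+$ is multiset union.

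Let $\mathrm{cut}(u)$ be the list $u$ with everything after its first stop deleted.

**Lemma 3.** *We have (i) $\mathrm{cut}(u)\le u$; (ii) $\mathrm{cut}(u+w)=\mathrm{cut}(\mathrm{cut}(u)+w)$; and (iii) if $u\le u'$ then $\mathrm{cut}(u)\le\mathrm{cut}(u')$.*

*Proof.* Point (i) is clear. Point (ii) holds because every deleted rank is at most the stop that is kept. For (iii), let $u<u'$ and let $p$ be their longest common prefix. If $p$ contains a stop, the cuts are equal. Otherwise the position that decides the comparison survives the cuts. ∎

*Proof of Theorem 1.* Call an atom *foldable* if the definition of its predicate is used by R5. No foldable atom occurs in a body of $P_0\cup\mathit{Defs}$. We assign *weights* to true literals and goals as follows:

- $|\neg E|=\{\langle\sigma(E),0\rangle\}$;
- $|A|=\{\langle\sigma(A),j\rangle\}$ for a non-foldable atom $A$, where $j\ge1$ is the least size of a proof tree for $A$ in $P_0\cup\mathit{Defs}$;
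- $|L_1\wedge\dots\wedge L_r|=\mathrm{cut}(|L_1|+\dots+|L_r|)$;
- $|K|$, for a foldable atom $K$, is the least $|G|$ over the active ground clauses $K\leftarrow G$ of *Defs*.

By Lemma 3, the weight of a goal does not increase if we delete literals, or replace a subgoal by one of no greater weight. By local stratification, all ranks in the weight of an atom $A$ have first component at most $\sigma(A)$. So the weight of a literal covered at $h$ contains only ranks $\le\langle h,0\rangle$. Therefore, for true goals,
$$|G\wedge N|=|G|\qquad\text{whenever } N \text{ is covered at } h(G).\tag{1}$$

Call an active ground clause $X\leftarrow G$ *weak* if $|G|\le|X|$, and *strict* if $|G|<|X|$. For each true foldable $K$, fix an active ground clause $K\leftarrow G_0$ of *Defs* with $|G_0|=|K|$. Fix also the clause $\delta_K$, the block and the run that Definition 3 provides for it. Starting from $P_0\cup\mathit{Defs}$, we prove by induction on $k$ that:

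- (I1) $M$ is a model of $P_k$;
- (I2) every true atom has a weak clause in $P_k$;
- (I3) every true atom that is non-foldable, or whose block is completed, has a strict clause in $P_k$.

These invariants imply $M(P_k)=M$ whenever no block is under way. Indeed, order the true atoms by weight, putting non-foldable atoms before foldable ones of equal weight. The positive body atoms of a strict clause are smaller than its head. A true atom to which (I3) does not apply is a foldable $K$ whose clause $\delta_K$ is still present. The positive atoms of its $G_0$ are non-foldable and have weight at most $|K|$. So Lemma 1 applies. In particular, the invariants for $k=n$ give the theorem.

*Base case.* For a non-foldable atom, take the clause at the root of a smallest proof tree. Each of its body literals has a smaller rank than the head, so it is strict. For a foldable $K$, the clause $K\leftarrow G_0$ is weak.

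*Induction step.* Rules R8–R10 do not occur in blocks, so Lemma 2 applies and gives (I1). In each of its cases (a)–(d), an active clause is replaced by an active clause whose body has no greater weight. In case (a) we choose a weak clause for $A$. In case (b), equation (1) gives $|N\wedge G'|\le|N\wedge G|=|G|$. In case (c) we have $|K|\le|B|$, and case (d) deletes literals. Case (e) cannot affect a strict clause.

Hence an atom that has a strict clause keeps one. A foldable $K$ has a weak clause before its block, because $\delta_K$ is present. It keeps one during the block, where only (a) and (b) occur. It remains to show that the block creates a strict clause for $K$.

Let $h=h(G_0)$. Let $u$ be the multiset of ranks of the atoms of $G_0^+$. Let $s=\{\langle h,0\rangle\}$, or $s=\emptyset$ if $h=-1$. Then $|K|=|G_0|=u+s$.

*Case 1: the run satisfies (P1).* By (F1), its first step of that kind unfolds an atom $A$ of $G_0^+$ in a true goal $G_0^+\wedge N$, with $N$ covered at $h$. Since $A$ is non-foldable, it has a strict clause $A\leftarrow B$ at that moment. The step creates an active clause for $K$ with body $(G_0^+-A)\wedge B\wedge N$. Adding $s$ absorbs the ranks of $N$, which is empty if $h=-1$. So the weight of this body is at most
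$$(u-|A|)+|B|+s\ <\ u+s.$$

*Case 2: the run satisfies (P2) but not (P1).* By (F1), $G_r=G_0^+\wedge N$ with $N$ covered at $h$. By (P2), every atom of $N$, negated or not, has stratum below $h$. All ranks contributed by $N$ are therefore below $\langle h,0\rangle$, and $|G_r|<u+s$. ∎

### 7.3 Appendix C

**Lemma 4.** *(i) If two programs, locally stratified w.r.t. $\sigma$, have the same ground clauses, then each can be transformed into the other by R7.*

*(ii) If the current perfect model is $M$, then a locally stratified clause with no active instance can be added or deleted by R7, R9 and R10.*

*Proof.* (i) By law (10), make all arguments in each clause distinct variables. By law (8), quantify the other variables inside the constraint. Law (9) can copy a clause, so with law (3) we can add all permutations of each body. By law (9), merge clauses that differ only in their constraints, and by law (7) drop the unsatisfiable ones.

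Now there is at most one clause for each pattern of predicates and signs, and its constraint describes exactly the ground clauses with that pattern. So the results for the two programs differ only by law (8). All these steps preserve the ground clauses. They can all be reversed, after copying a clause if two clauses happened to coincide.

(ii) To delete the clause, add the constraint *false* by R9 and use law (7). To add it, use law (7) backwards and then R10. ∎

*Proof of Theorem 2.* A productive opening is safe by Theorem 1.

Conversely, let an unambiguous opening end in the program $Q$. Suppose that an active ground clause $K\leftarrow G$ of *Defs* starts no active run that makes progress. We restore this clause and fold it with its own definition. Only our last step uses R5, so by Theorem 1 all earlier programs have perfect model $M$.

Let $h=h(G)$. By (F2) and unambiguity, each active ground clause of $Q$ with head $K$ ends an active run from $K\leftarrow G$. That run makes no progress. If $h=-1$, it has no steps, and we go directly to Step 4. Otherwise, by (F1) and the failure of (P2), the clause has the form
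$$K\leftarrow G^+\wedge\neg E\wedge R,\qquad \sigma(E)=h,\quad R\text{ covered at }h.\tag{2}$$

Only finitely many atoms $E$ arise in this way. Indeed, in such a run a negated atom of stratum $h$ either occurs in $G$ or comes from the negative unfolding of another one. Each application of R4 produces finitely many literals from a given ground literal, and the opening has finitely many steps.

*Step 1. Isolate the clauses (2).* Having head $K$ and containing a given ground goal $G^+\wedge\neg E$ can be expressed by a constraint on a clause. By Lemma 4(i), we may therefore split the clauses of $Q$ so that the ground clauses with head $K$ come from clauses of two kinds. Those of the first kind are $K\leftarrow c\wedge G^+\wedge\neg E\wedge R$, where $E$ is one of the finitely many atoms above, $c$ is satisfiable, and $R$ may contain variables. Those of the second kind have no active instance, and we delete them by Lemma 4(ii).

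*Step 2. Restore $G^-$.* Treat the clauses of the first kind one at a time. Since $E$ is false, its ground clauses are inactive. Split them off and delete them, by Lemma 4.

For each literal occurrence $L$ in $G^-$, add the clause $E\leftarrow\overline L$. Repeated clauses are kept distinct by trivially true constraints. These clauses are inactive, because $L$ is true. They are locally stratified, because $L$ is covered at $\sigma(E)$.

As these clauses are ground, R4 applies to $\neg E$ and replaces it by $G^-$. Up to trivial constraints, we obtain $K\leftarrow c\wedge G\wedge R$.

*Step 3. Remove the extra literals.* Since $K$ is true, one of these clauses has an active instance $K\leftarrow G\wedge R$. Add it as a separate clause, by Lemma 4(i). By (2), the atoms of this $R$ have strata at most $h$, and $h<\sigma(K)$.

Complementing a literal of $R$ thus gives an inactive, locally stratified clause. Add it, and remove that literal by law (6). Repeating this yields $K\leftarrow G$. Law (5) then deletes all other clauses with head $K$.

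*Step 4. Fold.* Now $K\leftarrow G$ is the only active ground clause with head $K$, both in the current program and in *Defs*. Let $\delta_1,\dots,\delta_m$ be the definition of the predicate of $K$, and let $\vartheta$ map its head to $K$. Being different from $K\leftarrow G$ can be expressed by a constraint. So by Lemma 4 we can delete the current inactive ground clauses with head $K$, add those of *Defs*, and write the clauses for $K$ as $\delta_1\vartheta,\dots,\delta_m\vartheta$.

Rule R5 replaces these clauses by $K\leftarrow K$. The resulting program is locally stratified, and the true atom $K$ has no proof tree in it. ∎

### 7.4 Appendix D

*Proof of Theorem 3.* It is PSPACE-complete [10] to decide the truth of a formula
$$\Phi=\exists x_1\forall z_1\dots\exists x_n\forall z_n\,(C_1\wedge\dots\wedge C_m),$$
where $m\ge1$ and each $C_j$ is a disjunction of Boolean literals. We construct in polynomial time a simple opening that is safe iff $\Phi$ is false. This suffices, since PSPACE is closed under complement.

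*The game.* Regard the Boolean literals $x_i,\bar x_i,z_i,\bar z_i$ as distinct propositional atoms. The *game clauses* are
$$\ell\leftarrow y_i\wedge z_i\qquad \ell\leftarrow y_i\wedge\bar z_i\qquad \ell\leftarrow o_i\qquad\quad(1\le i\le n,\ \ \ell\in\{x_i,\bar x_i\}),$$
the clauses $s\leftarrow c_j$ for $1\le j\le m$, and facts for $t$ and for all $y_i,z_i,\bar z_i,o_i,c_j$. Their atoms are the *game atoms*. Put $S_{n+1}=s$ and $S_i=x_i\wedge\bar x_i\wedge S_{i+1}$. The *targets* are the goals
$$t,\qquad\quad o_i\wedge S_{i+1},\qquad\quad y_1\wedge\dots\wedge y_n\wedge c_j\wedge\ell\quad(\ell\text{ a literal of }C_j).$$

A *position* is a conjunction of game atoms. In each move Player I picks an atom of the position, and Player II replaces it by the body of one of its clauses. Player I wins on reaching a position that contains a target.

Call a position *lost* if Player I has no winning strategy from it. A lost position contains no target, and its subgoals are lost. If $A\wedge C$ is lost, then $B\wedge C$ is lost for some game clause $A\leftarrow B$.

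*Claim.* The position $S_1$ is lost iff $\Phi$ is false.

Suppose that $\Phi$ is true. For $i=1,\dots,n$, Player I picks whichever of $x_i,\bar x_i$ a winning strategy for $\Phi$ makes false. The reply $o_i$ completes a target, and the other replies fix the value of $z_i$. Finally Player I picks $s$. Any reply $c_j$ completes a target, because a true literal of $C_j$ is present.

Suppose that $\Phi$ is false. Say that round $i$ is *opened* when one of $x_i,\bar x_i$ is first picked, and regard the other one as true. Player II plays as follows.

- If some atom of $S_{i+1}$ is already gone when round $i$ is opened, the reply is $o_i$.
- Otherwise the round is *accepted*, and the reply is $y_i$ with a value for $z_i$. This value follows a refuting strategy for $\Phi$ if all earlier rounds have been accepted, and is arbitrary if not.
- If the other atom of a round is picked later, the reply is repeated.
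- If $s$ is picked after all rounds have been accepted, the reply is a $c_j$ with $C_j$ false. Otherwise the reply is arbitrary.

The atoms of $S_1$ never reappear and $t$ never appears, so no target of the first two kinds is reached. If all $y_i$ and some $c_j$ are present, then each round $i$ was opened with $S_{i+1}$ intact. So the rounds were opened in order, and before $s$ was picked. Then $C_j$ is false, while all Boolean literals present are true. This proves the Claim.

*The opening.* Let $P_0$ consist of the game clauses and the three clauses of Example 1. Give $a$ stratum 0, and give $e$ and the game atoms stratum 1. Define $k$, of stratum 2, by
$$\delta_T:\ k\leftarrow a\wedge\neg e\wedge T\quad(T\text{ a target}),\qquad\qquad \delta_*:\ k\leftarrow a\wedge\neg e\wedge t\wedge S_1.$$
The true atoms are $a$, $k$ and the game atoms. Unfold each $\delta_T$ w.r.t. $a$, and $\delta_*$ w.r.t. $t$. This gives the clauses $k\leftarrow\neg e\wedge T$ and $k\leftarrow a\wedge\neg e\wedge S_1$.

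*If $\Phi$ is true, the opening is unsafe.* Negative unfolding restores every $\delta_T$. Unfold $k\leftarrow a\wedge\neg e\wedge S_1$ according to the winning strategy of Player I, until every derived body contains a target. By law (5), only the clauses $\delta_T$ need be kept for $k$. Law (5), used backwards on $\delta_t$, adds $\delta_*$. Folding now leaves $k\leftarrow k$ as the only clause for $k$.

*If $\Phi$ is false, the opening is safe.* We show that every program of an extension has the following properties:

- (J1) $M$ is a model of it;
- (J2) for each clause $A\leftarrow B$ of $P_0$ with $A\ne e$, it has a ground clause $A\leftarrow B'$ with $B'\subseteq B$;
- (J3) it has a ground clause $k\leftarrow C\wedge N$, where $C$ is a lost position and $N$ is true and covered at 1.

These properties imply that its perfect model is $M$. To see this, apply Lemma 1 with the facts of $P_0$ lowest, the other game atoms next, and $k$ highest.

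By the Claim, the properties hold at the end of the opening. For each further step Lemma 2 applies and gives (J1).

The bodies in (J2) consist of facts of $P_0$, and by (J2) these still have clauses with empty bodies. So cases (a) and (d) of Lemma 2 preserve (J2). Cases (b) and (c) need a negative literal in the body, and case (e) does not occur.

Finally, consider the clause in (J3).

- In case (a), suppose that the unfolded atom $A$ is in $C$. Choose a game clause $A\leftarrow B$ that keeps the position lost, and use the clause $A\leftarrow B'$ of (J2). If instead $A$ is in $N$, then $A=a$, and its fact removes it.
- In case (b), $N$ remains true and covered at 1.
- Case (c) is impossible, because every defining body contains a target and $C\wedge N$ does not.
- In case (d), we use that subgoals of lost positions are lost.
- Case (e) is impossible, because $k$ does not occur in $C\wedge N$.

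Thus every extension is correct. ∎
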